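# Multirate Time Integration under Arbitrary Step Ratios and Stiff Coupling: An Unconditionally Stable Algorithm of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A multirate integrator gives each term of a differential equation its own step size. When several terms are stiff, existing methods require weak coupling or small steps, solve all terms together, or have order at most two. In this work, we consider gradient flows of sums of convex functions, which may be non-smooth and whose flows need not commute. For every $p\ge2$, we construct a multirate method of order $p$ that only takes backward Euler steps with one term at a time. It preserves equilibria and is stable for all step sizes, with a constant that is independent of stiffness and of the step ratios. The time grids need not have any point in common. We also prove order $p$, with no condition on the step ratios, for linear and quasilinear parabolic equations with regular solutions. The main ingredient comes from federated learning under periodic participation: each term keeps a control variate that is averaged over the period of the slowest term. If each term instead refreshes its control variate on its own clock, we show that the method is unstable at every order.

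**Table 1.** Multirate methods for stiff problems. A method is decoupled if no implicit solve involves two terms.

| Method | Order | Decoupled | Stable for all steps and ratios | Preserves equilibria |
|---|---|---|---|---|
| Multirate backward Euler [18] | 1 | ✓ | under diagonal dominance | ✓ |
| Subcycled Strang splitting [6] | 2 | ✓ | ✓ | ✗ |
| Explicit multirate Adams [9, 20] | any | ✓ | ✗ | ✓ |
| Implicit multirate Runge–Kutta [16] | up to 4 | some | studied on test equations | some |
| Multi-adaptive Galerkin [14] | any | ✗ | ✓ | ✓ |
| Algorithm 1 | any | ✓ | ✓ | ✓ |

## 1 Introduction

Many evolution equations are sums of terms that vary at different rates, such as reaction and diffusion, or diffusion in different regions. Multirate methods [9] save work by visiting each term only as often as its own variation requires. Between visits, the other terms must use a prediction of the missing one. For stiff problems, the error of this prediction can feed back and grow, and the effect becomes worse with stronger coupling and larger step ratios [13].

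As far as we know, the following question has remained open. *Can a decoupled multirate method of order greater than two be stable for all step sizes and all step ratios, with no assumption of weak coupling or commutativity?*

We answer it affirmatively for sums of convex gradient flows. Our starting point is the work of Crawshaw and Liu [5] on federated learning with periodically available clients. Their algorithm builds each client's control variate from a whole participation window, in place of refreshing it at every visit. It also separates the local step size from the global one. We view the terms of a differential equation as clients, and their time grids as participation schedules.

The analysis of [5] needs steps that are small relative to the smoothness constant, and it does not follow a trajectory. Our setting therefore raises two new challenges: (1) estimating a stiff gradient to high order without losing its dissipativity, and (2) preventing resonance between different clocks. We address (1) by repeating a corrected backward Euler step $p$ times. We address (2) with an energy estimate whose test function has memory on every time scale. The long window allows the fast terms to tolerate this test function.

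Our contributions are as follows.

- We give a decoupled multirate method of every order that is unconditionally stable for any number of convex terms. In finite dimensions, it converges to a minimizer for all step sizes.
- We prove error bounds of order $p$ for stiff linear and quasilinear problems. In the linear case, each term contributes separately and no commutator appears.
- We prove that the method loses stability when the long window is removed.

Section 2 discusses related work, and Section 3 specifies the problem. Section 4 presents the algorithm and results. The appendices contain all proofs.

## 2 Related Work

**Multirate Methods.** Gear and Wells [9] introduced multirate multistep methods. Unconditional stability is known for multirate backward Euler under a maximum-norm dominance condition [18]. Hundsdorfer and Savcenco [11] showed that accurate interpolation can destabilize a multirate $\theta$-method. Higher-order implicit schemes have been analyzed on scalar and $2\times2$ test equations [13, 16], as has the first-order stabilized method of [1]. Roberts et al. [16] prove that decoupled Runge–Kutta schemes cannot be A-stable for a $2\times2$ system split by components. Those pieces need not be dissipative, so their result does not conflict with ours. Asynchronous integrators for mechanics suffer from resonances [7]. Multi-adaptive Galerkin methods [14] are stable at every order, but couple all components across a time slab.

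**Splitting Methods.** Subcycled Strang splitting is contractive, but shifts equilibria [6]. Balanced splitting [19] restores equilibria by adding constant forcings, which act as control variates. For a single rate, high order is available through complex time steps [4], or through alternating direction schemes analyzed on a scalar test equation [17]. One can also extrapolate several complete low-order runs. This requires an error expansion, and the solutions being advanced remain of low order.

**Borrowed Techniques.** Client control variates originate in SCAFFOLD [12], and their long-range form is from [5]. Polynomial prediction on separate grids appears in [9, 20], and averaging against resonance in [8]. Repeated multiplier updates are used to gain accuracy in [2]. Resolvents are used to make stiff linear terms accessible to explicit methods in [3]. Our Lemma 1 adapts the weighted summation in Güler's analysis of the proximal point method [10]. Our test function is a multiplier in the sense of Zames and Falb [21] and Nevanlinna and Odeh [15].

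## 3 Problem Setup

Let $\mathcal H$ be a real Hilbert space. We consider the gradient flow of $f=\frac1N\sum_{i=1}^Nf_i$:
$$u'(t)=-\frac1N\sum_{i=1}^Nw_i(t),\qquad w_i(t)\in\partial f_i(u(t)).\tag{1}$$

**Assumption 1.** Each $f_i:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

The algorithm accesses $f_i$ only through the backward Euler step $\operatorname{prox}_{\tau f_i}=(I+\tau\partial f_i)^{-1}$. An *equilibrium* is a constant solution $(x^*,w_1^*,\dots,w_N^*)$ of (1).

### 3.1 Multirate Framework

Term $i$ is visited at the times $t_n^i=s_i+nh_i$, where $h_i>0$ and $s_i\in[0,h_i)$ are arbitrary. The *window length* is
$$H=2\max_ih_i.$$
Fix $p\ge2$. Two operators connect grid $i$ with continuous time.

- **Reading.** $(\mathsf R_ix)^n$ is the value at $t_n^i$ of the polynomial of degree less than $p$ that has the same means as $x$ on the $p$ preceding cells $[t^i_{n-j-1},t^i_{n-j}]$, $0\le j<p$.
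- **Extrapolation.** On $[t_n^i,t_{n+1}^i)$, $\mathsf E_ig$ is the polynomial of degree less than $p$ through the points $(t^i_{n-j},g^{n-j})$, $0\le j<p$. For a function $w$, $\mathsf E_iw$ uses the values $w(t_n^i)$.

Both operators use only the past, and both are exact on polynomials of degree less than $p$.

### 3.2 Specific Problem Classes

**Linear Problems.** Here $f_i(v)=\frac12\|A_i^{1/2}v\|^2-\langle b_i,v\rangle$, where $A_i\succeq0$ is self-adjoint and possibly unbounded.

**Quasilinear Problems.** Here $\mathcal H=L^2(\mathbb T^d)$ and $f_i(v)=\int W_i(\zeta,P_iv(\zeta))\,d\zeta$, with $f_i(v)=+\infty$ unless $P_iv\in L^2$. Each $P_i$ is a linear differential operator with smooth coefficients. Each $W_i(\zeta,z)$ is smooth, and $\nabla_z^2W_i$ is uniformly bounded, uniformly positive definite and uniformly Lipschitz in $z$. Examples are nonlinear diffusion along one axis ($P_i=\partial_i$) and reaction ($P_i=I$).

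## 4 Algorithm and Analysis

> **Algorithm 1.** Parameters: $p\ge2$, $\Lambda>0$, and local steps $\tau_i=\Lambda h_i$.
>
> Starting values: $x$ continuous on $[-pH,0]$, and $g_i^{-p},\dots,g_i^{-1},c_i^0$ for each $i$.
>
> **Global update.** For $t\ge0$, $x$ is the continuous piecewise polynomial with $x'=-\frac1N\sum_i\mathsf E_ig_i$.
>
> **Visit to term $i$** at time $t_n^i$, $n\ge0$:
> 1. Set $\tilde x=(\mathsf R_ix)^n$ and $g_0=c_i^n$.
> 2. For $k=1,\dots,p$, set $y_k=\operatorname{prox}_{\tau_if_i}(\tilde x+\tau_ig_{k-1})$ and $g_k=g_{k-1}+(\tilde x-y_k)/\tau_i$.
> 3. Set $g_i^n=g_p$ and $c_i^{n+1}=c_i^n+\frac{h_i}H(g_i^n-c_i^n)$.

### 4.1 Algorithm Overview

Step 2 estimates $\nabla f_i(\tilde x)$, starting from the control variate $c_i^n$. For smooth $f_i$, each solve gains one power of $h_i$. Step 3 makes $c_i$ a moving average of these estimates over a time of order $H$. A frequently visited term therefore moves its control variate very little at each visit.

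A visit costs $p$ backward Euler steps with one term. It also costs $O(p^2)$ vector operations, since cell means are differences of a running antiderivative of $x$. The terms are never synchronized.

**Comparison with [5].** The long window and the ratio $\Lambda$ correspond to the two components of Amplified SCAFFOLD. Here the window average is exponential, and the local displacement is scaled down. The repeated local solves and the analysis have no counterpart in [5].

### 4.2 Main Results

For a solution $(u,w_i)$ of (1) on $[-pH,T]$ with $T\ge H$, define the starting error
$$\mathcal E_0=\sup_{[-pH,0]}\|x-u\|+\sum_{i=1}^N\Big(\sqrt{h_iH}\,\|c_i^0-w_i(t_0^i)\|+h_i\sum_{n=-p}^{-1}\|g_i^n-w_i(t_n^i)\|\Big).$$
Below, $\Lambda_p$ is a number depending only on $p$, and $C$ denotes constants depending only on $p$, $\Lambda$ and $N$.

**Theorem 1 (Stability).** *Suppose that Assumption 1 holds, that $\Lambda\ge\Lambda_p$, and that an equilibrium exists. Then the following hold for all $h_1,\dots,h_N>0$ and all offsets $s_i$.*

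*(a) For every equilibrium, with $\mathcal E_0$ measured from it, $\sup_{t\ge0}\|x(t)-x^*\|\le C\mathcal E_0$.*

*(b) Every weak cluster point of $x(t)$ as $t\to\infty$ minimizes $f$. If $\dim\mathcal H<\infty$, then $x(t)$ converges.*

Taking $\mathcal E_0=0$ shows that equilibria are preserved. For linear problems, the difference of two runs is a run of the homogeneous problem. Part (a) is then the usual notion of stability, uniformly in time.

**Theorem 2 (Order).** *Suppose that Assumption 1 holds, that each $\nabla f_i$ is $L$-Lipschitz, and that each $w_i$ is $C^p$. If $\mathcal E_0=0$ and $\Lambda HL\le1$, then $\sup_{[0,T]}\|x-u\|=O(\sum_ih_i^p)$.*

**Theorem 3 (Short Windows Fail).** *Replace the weight $h_i/H$ in Step 3 by a fixed $\rho\in(0,1]$. For every $p\ge2$ and $\Lambda>0$, there are three functions on $\mathbb R^2$ that satisfy Assumption 1 and have an equilibrium, together with step sizes and starting values, for which $x(t)$ is unbounded.*

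### 4.3 Application to Problem Classes

The constant in Theorem 2 depends on $L$. The next two results allow unbounded operators. Both assume $\Lambda\ge\Lambda_p$.

**Theorem 4 (Linear Problems).** *Suppose that each $w_i$ is $C^p$. For every integer $0\le r\le p$,*
$$\sup_{[0,T]}\|x-u\|\le C\mathcal E_0+C\sum_{i=1}^N\int_{-pH}^T\Big(h_i^p\|w_i^{(p)}\|+Hh_i^r\|A_i^rw_i'\|\Big)dt,$$
*whenever the right side is finite.*

Taking $r=p-1$ gives order $p$ in the largest step. Taking $r=p$ makes the contribution of term $i$ of order $h_i^p$. In both cases this contribution involves only $A_i$ and derivatives of $w_i$. So a slowly varying term can take long steps, however fast the other terms vary.

**Theorem 5 (Quasilinear Problems).** *Let $u$ be a smooth solution on $[-1,T]\times\mathbb T^d$. There are $H_0,C_u>0$, independent of the step sizes, such that $H\le H_0$ implies*
$$\sup_{[0,T]}\|x-u\|_{L^2}\le C\mathcal E_0+C_u\sum_ih_i^p.$$

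### 4.4 Proof Sketch

Let $\delta=g-c$ and $\theta=\tau/p$. Lemma 1 shows that the $p$ local solves act like one backward Euler step of length $\theta$, up to an error $\frac\theta2\|\delta\|^2$. The control variate update dissipates more than this.

Reading and extrapolation can create energy. Lemma 2 bounds this energy by the product of the oscillations of $g$ and $x$ at scale $h_i$. Testing the equation with $x$ gives no control of the second factor. We therefore test with $x+\eta(x-Mx)$, where $Mx$ averages the past of $x$ over all the scales $h_j$.

Convexity lets each $\partial f_i$ tolerate this multiplier. A control variate tolerates it if it moves little during the memory of $M$, which is the reason for averaging over the longest period. Lemma 3 gives the resulting estimate, and Lemma 4 applies it to the error.

## 5 Conclusion

Decoupled multirate integration of convex gradient flows can have any order while remaining stable for all step sizes and ratios. In our method, this depends on averaging the control variates over the slowest period.

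**Limitations.** Each term must be the subdifferential of a convex function, and each grid is uniform. For nonlinear terms, we prove stability relative to equilibria and to the smooth solutions of Theorem 5. We do not prove contractivity between arbitrary runs. The proof gives a large $\Lambda_p$, and the error constants grow with $\Lambda$. We report no experiments and make no claim of practical efficiency. In bounded domains, the condition on $A_i^rw_i'$ involves boundary compatibility. As with any multistep method, full order requires accurate starting values.

## A Proof of Theorem 1

### A.1 Preliminary Definitions

We drop the index $i$ when one term is fixed, and write $\theta=\tau/p$. The inner product and norm of $L^2(\mathbb R;\mathcal H)$ are $(\cdot,\cdot)$ and $\|\cdot\|_2$. We identify a sequence $g^n$ with the step function equal to $g^n$ on $J_n=[t_n-\frac h2,t_n+\frac h2)$. Put
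$$v_s=v(\cdot-s),\qquad[v]=\sup_{|s|\le h}\|v_s-v\|_2.$$
For a sequence, $[g]^2=h\sum_n\|g^{n+1}-g^n\|^2$.

Let $M_j$ be convolution with $h_j^{-1}e^{-s/h_j}\mathbf 1_{s>0}$, and define
$$M=\frac1N\sum_jM_j,\qquad\eta=\frac1{16},\qquad\mathcal M=I+\eta(I-M).$$
The kernel $\mu$ of $M$ is a probability density on $(0,\infty)$ with mean at most $H/2$.

### A.2 Proofs

**Lemma 1.** *Let $\phi_1,\dots,\phi_p$ be convex functions with a common domain. Suppose that $y_k=e-\tau(g_k-g_{k-1})$ and $g_k\in\partial\phi_k(y_k)$ for $1\le k\le p$. Put*
$$\delta=g_p-g_0,\qquad y=e-\theta\delta=\frac1p\sum_ky_k,\qquad a=\frac1p\sum_k\big(k\phi_k-(k-1)\phi_{k-1}\big)(y_k),$$
*with $\phi_0=0$. Then for every $v$ in the domain,*
$$\langle g_p,y-v\rangle\ge a-\phi_p(v)-\tfrac\theta2\|\delta\|^2.$$

*Proof.* Let $y_{p+1}=v$ and $\Delta_k=g_k-g_{k-1}$. The subgradient inequalities give
$$\sum_kk\langle g_k,y_k-y_{k+1}\rangle\ge\sum_kk\big(\phi_k(y_k)-\phi_k(y_{k+1})\big)=pa-p\phi_p(v).$$
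Since $kg_k-(k-1)g_{k-1}=g_k+(k-1)\Delta_k$, summation by parts turns the left side into
$$p\langle g_p,e-v\rangle-\tau\sum_k\langle g_k+(k-1)\Delta_k,\Delta_k\rangle.$$
The last sum is at least $\frac12(\|g_p\|^2-\|g_0\|^2)=\langle g_p,\delta\rangle-\frac12\|\delta\|^2$. Divide by $p$. ∎

**Lemma 2.** *There is $C_p$, depending only on $p$, such that for all $x\in L^2$, all finitely supported sequences $g$, and all $s\in\mathbb R$,*
$$|(\mathsf Eg,x_s)-(g,(\mathsf Rx)_s)|\le C_p[g][x].$$

*Proof.* Here $\lesssim$ hides constants depending only on $p$. Suppose that $e=r'$ with $\|e\|_2\le A$ and $\|r\|_2\le hA$. For $v\in L^2$, the average $\bar v=\frac1h\int_0^hv_s\,ds$ satisfies $\|v-\bar v\|_2\le[v]$ and $\|\bar v'\|_2\le[v]/h$. Therefore
$$|(e,v)|\le|(e,v-\bar v)|+|(r,\bar v')|\le2A[v].\tag{2}$$

First take $e=\mathsf Eg-g$. On $[t_n,t_{n+1})$, it is a combination of $g^{n-p+1},\dots,g^{n+1}$ whose coefficients are bounded and sum to zero. Hence $\|e\|_2\lesssim[g]$. Its mean on this cell is a fixed combination of the same values, which vanishes on affine sequences because $p\ge2$. The mean therefore equals $b^{n+1}-b^n$, where $b^n$ is a fixed finite combination of first differences of $g$. The primitive $r$ of $e$ with $r(t_n)=hb^n$ has $\|r\|_2\lesssim h[g]$. So (2) holds with $A\lesssim[g]$.

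Next take $e=\mathsf Rx-x$, and let $\bar x^n$ be the mean of $x$ on $[t_{n-1},t_n]$. By Jensen's inequality,
$$h\sum_n\|\bar x^{n+1}-\bar x^n\|^2\le[x]^2,\qquad\sum_n\int_{t_{n-1}}^{t_n}\|x-\bar x^n\|^2\le2[x]^2.$$
Since $\mathsf R$ is exact on constants, $\|e\|_2\lesssim[x]$. The mean of $e$ on $[t_{n-1},t_n]$ is $\frac12((\mathsf Rx)^{n-1}+(\mathsf Rx)^n)-\bar x^n$, which vanishes when $\bar x$ is affine. As before, (2) holds with $A\lesssim[x]$.

The quantity in the lemma equals $(\mathsf Eg-g,x_s)-(\mathsf Rx-x,g_{-s})$. Apply (2) to both parts. ∎

**Lemma 3.** *Let $\Lambda\ge\Lambda_p:=512\,p\,(18C_p)^2$. Let $x$ vanish for $t<0$ and be absolutely continuous on $[0,T]$, where*
$$x'=-\frac1N\sum_i\mathsf E_ig_i+d.$$
*For each term, let $g^n,c^n,\nu^n\in\mathcal H$ and $a^n\ge0$ vanish for $n<0$. Put $\delta^n=g^n-c^n$ and $y^n=(\mathsf Rx)^n-\theta\delta^n$. Suppose that, whenever $0\le t_n\le T$ and $m\le n$,*
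$$c^{n+1}=c^n+\tfrac hH(\delta^n+\nu^n),\tag{3}$$
$$\langle g^n,y^n\rangle\ge a^n-\tfrac\theta2\|\delta^n\|^2,\qquad\langle g^n,y^n-y^m\rangle\ge-\Big(2+\frac{t_n-t_m}H\Big)a^m-\tfrac\theta2\|\delta^n\|^2.\tag{4}$$
*Let $z_j=x-M_jx$ and*
$$\mathcal R=\|x(0)\|+\int_0^T\|d\|+\sum_i\Big(\sqrt{h_iH}\|c_i^0\|+h_i\sum_n\|\nu_i^n\|\Big).$$
*Then, with $n$ ranging over the indices with $t_n^i\le T$,*
$$Y:=\sup_{[0,T]}\|x\|+\max_{i,n}\sqrt{h_iH}\|c_i^{n+1}\|\le C\mathcal R,\qquad\sum_i\Big(\frac1{h_i}\int_0^T\|z_i\|^2+h_i^2\sum_n\|\delta_i^n\|^2\Big)\le C\mathcal R^2.$$

*Proof.* Fix $S\in[0,T]$. We continue all variables past $S$ so that they decay, and then estimate on the whole line.

**The global variable.** Let $m_j=M_jx$, so that $m_j'=z_j/h_j$. Put
$$\xi=\mathcal Mx,\qquad V=\frac12\|x\|^2+\frac\eta{2N}\sum_j\|z_j\|^2,\qquad D=\frac1N\sum_j\frac{\|z_j\|^2}{h_j}.$$
Then $V'=\langle x',\xi\rangle-\eta D$. Also, $\xi$ is the gradient of $V$ with respect to $x$ when the $m_j$ are held fixed.

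For $t>S$, redefine $x$ by requiring $\xi=0$, that is, $x=\frac\eta{(1+\eta)N}\sum_jm_j$. Then $\max_j\|m_j\|$ decays exponentially. The jump at $S$ moves $x$ to the minimizer of $V$, so $\eta\int_S^\infty D=V(S^+)\le V(S)$. It follows that
$$\int_0^S\langle x',\xi\rangle\ge\frac12V(S)-V(0)+\frac\eta2\int_0^\infty D.\tag{5}$$
At scale $h_i$, we also have
$$[x]\le2\|z_i\|_2+h_i\|m_i'\|_2=3\|z_i\|_2.\tag{6}$$

**The convex part.** Fix a term. For $t_n>S$, set $g^n=\nu^n=0$ and continue (3). Then $\delta^n=-c^n$ decays by the factor $1-h/H$ at each step. If $n_S$ is the first index with $t_n>S$, summing the geometric series gives
$$\|\delta\|_2^2\ge\tfrac H2\|c^{n_S}\|^2.\tag{7}$$
If $t\in J_n$ and $t-s\in J_m$, then $t_n-t_m\le s+h$. So on the cells $J_n$ with $0\le t_n\le S$, (4) gives
$$\langle g,\mathcal My\rangle(t)\ge a(t)-\eta\int\mu(s)\Big(2+\frac{s+h}H\Big)a(t-s)\,ds-\frac{1+\eta}2\theta\|\delta(t)\|^2.$$
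The kernel acting on $a$ has mass at most $3\eta<1$. Integrating over these cells, outside of which $g=0$, we obtain
$$(g,\mathcal My)\ge-\tfrac{1+\eta}2\theta\|\delta\|_2^2.\tag{8}$$

**The control variate.** Let $q(t)=\frac1H\int_{-\infty}^t\delta$. On $J_n$, let $q^\flat$ be the value of $q$ at the left endpoint. By (3), $c=q^\flat+b$, where $b$ is a step function that starts from zero and has total variation at most
$$B=\|c^0\|+\tfrac hH\textstyle\sum_n\|\nu^n\|.$$
Let $c_{\max}=\sup_n\|c^n\|$, so that $\sup\|q\|\le c_{\max}+B$. We pair $\mathcal M\delta$ with each part of $g=\delta+(q^\flat-q)+q+b$.

1. Since $\|M\|\le1$ on $L^2$, we have $(\delta,\mathcal M\delta)\ge\|\delta\|_2^2$.
2. We have $(q^\flat-q,\delta)=-\frac h{2H}\|\delta\|_2^2$ and $\|q^\flat-q\|_2\le\frac12\|\delta\|_2$. Hence $(q^\flat-q,\mathcal M\delta)\ge-(\frac14+\eta)\|\delta\|_2^2$.
3. We have $(q,\delta)=\frac H2\|q(\infty)\|^2\ge0$ and
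$$(q,(I-M)\delta)=\int\mu(s)(q-q_{-s},\delta)\,ds\ge-\|\delta\|_2^2\int\mu(s)\frac sH\,ds\ge-\tfrac12\|\delta\|_2^2.$$
This is the step that needs the long window. It gives $(q,\mathcal M\delta)\ge-\frac\eta2\|\delta\|_2^2$.
4. We have $\int_t^\infty\mathcal M\delta=H(q(\infty)-\mathcal Mq(t))$. Summing over the jumps of $b$ gives $(b,\mathcal M\delta)\ge-3HB(c_{\max}+B)$.

Since $\mathsf Rx=y+\theta\delta$ and $\frac14-2\eta=\frac18$, these bounds and (8) yield
$$(g,\mathcal M\mathsf Rx)\ge\tfrac\theta8\|\delta\|_2^2-3\theta HB(c_{\max}+B).\tag{9}$$

**Reading and extrapolation.** From $g=\delta+q^\flat+b$, we get $[g]\le3\|\delta\|_2+\sqrt hB$. The operator $\mathcal M$ is a signed mixture of shifts with total variation at most 2. By Lemma 2, (6), Young's inequality and the choice of $\Lambda_p$,
$$|(\mathsf Eg,\xi)-(g,\mathcal M\mathsf Rx)|\le18C_p(\|\delta\|_2+\sqrt hB)\|z\|_2\le\frac\eta{4h}\|z\|_2^2+\frac\theta{16}(\|\delta\|_2^2+hB^2).$$
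Combining this with (9),
$$(\mathsf Eg,\xi)\ge\frac\theta{16}\|\delta\|_2^2-\frac\eta{4h}\|z\|_2^2-4\theta HB(c_{\max}+B).\tag{10}$$

**Combining the bounds.** The function $\xi$ vanishes outside $[0,S]$, and the continuation changes nothing on $[0,S]$. Therefore
$$\int_0^S\langle x',\xi\rangle=-\frac1N\sum_i(\mathsf E_ig_i,\xi)+\int_0^S\langle d,\xi\rangle.$$
Insert (5) and (10). Since $\|\xi\|\le2Y$, $\sqrt{hH}B\le\mathcal R$ and $\sqrt{hH}c_{\max}\le Y$, we obtain
$$\frac12V(S)+\frac\eta4\int_0^\infty D+\frac1{16N}\sum_i\theta_i\|\delta_i\|_2^2\le C(\mathcal R^2+\mathcal RY).$$
Use (7) and take the supremum over $S$, noting that $\sqrt{hH}\|c^0\|\le\mathcal R$. This gives $Y^2\le C(\mathcal R^2+\mathcal RY)$, so $Y\le C\mathcal R$. The choice $S=T$ gives the second claim. ∎

To apply Lemma 3, we compare the algorithm with a solution $(u,w_i)$. For each term, define
$$\bar c^0=w(t_0),\qquad\bar c^{n+1}=\bar c^n+\tfrac hH(w(t_n)-\bar c^n).$$
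A *reference run* consists of points $\bar y_k^n$ and subgradients $\bar g_k^n\in\partial f_i(\bar y_k^n)$, for $1\le k\le p$ and $0\le t_n\le T$. With $\bar g_0^n=\bar c^n$, its residuals and Bregman functions are
$$r_k^n=\bar y_k^n+\tau(\bar g_k^n-\bar g_{k-1}^n)-(\mathsf Ru)^n,\qquad\phi_k^n(v)=f_i(\bar y_k^n+v)-f_i(\bar y_k^n)-\langle\bar g_k^n,v\rangle.$$
Note that $\phi_k^n\ge0=\phi_k^n(0)$.

**Lemma 4.** *Let $\Lambda\ge\Lambda_p$. Suppose that each term has a reference run with*
$$\phi_k^n\le\Big(1+\frac1{4p}+\frac{|t_n-t_m|}{2H}\Big)\phi_l^m\quad\text{for all }k,l,m,n.\tag{11}$$
*Then*
$$\sup_{[0,T]}\|x-u\|\le C\mathcal E_0+C\sum_i\Big(\int_0^T\|w_i-\mathsf E_iw_i\|+h_i\sum_n\|\bar g_{i,p}^n-w_i(t_n^i)\|+\sum_{n,k}\|r_{i,k}^n\|\Big).$$

*Proof.* Let $e=(x-u)\mathbf 1_{t\ge0}$. Fix a term, and let $\kappa^n=c^n-\bar c^n$ for $n\ge0$. Starting from $\gamma_0=\kappa^n$, define
$$v_k^n=\operatorname{prox}_{\tau\phi_k^n}\big((\mathsf Re)^n+\tau\gamma_{k-1}\big),\qquad\gamma_k=\gamma_{k-1}+\big((\mathsf Re)^n-v_k^n\big)/\tau,\qquad\gamma^n=\gamma_p.$$
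The differences $g_k-\bar g_k^n$ obey the same recursion, with $(\mathsf Re)^n$ replaced by $(\mathsf R(x-u))^n-r_k^n$. The two readings agree for $n\ge p$, and otherwise differ by at most $C\mathcal E_0$. Since $I-\operatorname{prox}$ is nonexpansive, $\nu^n:=g^n-w(t_n)-\gamma^n$ satisfies
$$\tau\|\nu^n\|\le\tau\|\bar g_p^n-w(t_n)\|+\sum_k\|r_k^n\|+C\mathcal E_0\mathbf 1_{n<p}.$$

We apply Lemma 3 to $(e,\gamma,\kappa,\nu)$, with the sequences extended by zero for $n<0$. Equation (3) holds by construction. Also $e'=-\frac1N\sum_i\mathsf E_i\gamma_i+d$, where
$$\int_0^T\|d\|\le C\mathcal E_0+C\sum_i\Big(\int_0^T\|w_i-\mathsf E_iw_i\|+h_i\sum_n\|\nu_i^n\|\Big).$$

It remains to check (4). Let $a^n$ and $y^n=\frac1p\sum_kv_k^n$ be as in Lemma 1. By (11), $k\phi_k^n-(k-1)\phi_{k-1}^n\ge\frac34\phi_k^n$ on the common domain. Hence $a^n\ge\frac3{4p}\sum_k\phi_k^n(v_k^n)\ge0$. For $0\le m\le n$, convexity and (11) give
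$$\phi_p^n(y^m)\le\frac1p\sum_l\phi_p^n(v_l^m)\le\frac43\Big(\frac54+\frac{t_n-t_m}{2H}\Big)a^m\le\Big(2+\frac{t_n-t_m}H\Big)a^m.$$
For $m<0$, we have $y^m=0$. Lemma 1 with $v=0$ and with $v=y^m$ now yields (4). ∎

**Proof of Theorem 1.** Take $\bar y_k^n=x^*$ and $\bar g_k^n=w_i^*$. All residuals vanish, and all Bregman functions of term $i$ equal a single function $\phi_i$. Lemma 4 gives (a).

For (b), we use both conclusions of Lemma 3 as applied above, which hold uniformly in $T$. For $n\ge p$ we have $\nu^n=0$, so $\gamma_i^n=g_i^n-w_i^*$ and $\delta_i^n=g_i^n-c_i^n$. Thus $x$ and $c_i$ are bounded, $g_i^n-c_i^n\to0$, and $z_1=e-M_1e$ is square integrable.

It follows that the $g_i$ are bounded, so $z_1$ is Lipschitz on $(0,\infty)$ and tends to zero. Since $e'=z_1'+z_1/h_1$, we get $x(t+s)-x(t)\to0$ uniformly for bounded $s$. Write $c_i(t)$, $\gamma_i(t)$ and $y_i(t)$ for the values at the first node $t_n^i\ge t$. Then $y_i(t)-e(t)\to0$. Because $c_i^{n+1}-c_i^n\to0$, also $(\mathsf E_ig_i)(t+s)-c_i(t)\to0$ uniformly for bounded $s$. Integrating the global update over $[t,t+1]$ shows that $\sum_ic_i(t)\to0$, and hence $\sum_i\gamma_i(t)\to0$.

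When all the functions in Lemma 1 coincide, $a\ge\phi_i(y_i)$ by convexity. So for every $v$,
$$\phi_i(v)\ge\phi_i(y_i(t))+\langle\gamma_i(t),v-y_i(t)\rangle-o(1).\tag{12}$$
Taking $v=0$ and summing over $i$ gives $\sum_i\phi_i(y_i(t))\to0$. By weak lower semicontinuity, every weak cluster point $\bar x$ has $\sum_i\phi_i(\bar x-x^*)=0$. This says that $f(\bar x)=f(x^*)$.

In finite dimensions, choose times $T_l\to\infty$ along which $(x,c_i)$ converges to some $(\bar x,\bar w_i)$. By (12), $\bar w_i\in\partial f_i(\bar x)$, so the limit is an equilibrium. Regard the run as started at $T_l$, which only changes the offsets. Its starting error relative to $(\bar x,\bar w_i)$ tends to zero as $l\to\infty$. By (a), $x(t)\to\bar x$. ∎

## B Proofs of the Error Bounds

We use the following standard consequence of Taylor's formula and exactness on polynomials:
$$\int_0^T\|w-\mathsf Ew\|+h\sum_{0\le t_n\le T}\|(\mathsf Rw)^n-w(t_n)\|\le Ch^p\int_{-pH}^T\|w^{(p)}\|.\tag{13}$$

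**Proof of Theorem 2.** Here implied constants may depend on $L$, $T$ and the solution. Let $E(t)=\sup_{s\le t}\|x(s)-u(s)\|$, and fix a term. At a visit, put $G^n=\nabla f_i(\tilde x)$. Then $G^n-w(t_n)=O(E(t_n)+h^p)$.

Since $\tilde x=\operatorname{prox}_{\tau f_i}(\tilde x+\tau G^n)$, we have $\|y_k-\tilde x\|\le\tau\|g_{k-1}-G^n\|$. As $g_k=\nabla f_i(y_k)$, this gives
$$\|g^n-G^n\|\le(\tau L)^p\|c^n-G^n\|.$$
Because $\tau L\le\frac12$, Step 3 implies $\|c^{n+1}\|\le\max(\|c^n\|,3\|G^n\|)$. So $c^n=O(1+E(t_n))$, and hence $g^n-w(t_n)=O(E(t_n)+h^p)$. Together with (13), the global update gives $E(t)=O(\int_0^tE+\sum_ih_i^p)$. Gronwall's inequality finishes the proof. ∎

**Proof of Theorem 4.** As the reference run, take Step 2 started from $\tilde x=(\mathsf Ru)^n$ and $g_0=\bar c^n$. The residuals vanish. Every Bregman function equals $\frac12\|A^{1/2}v\|^2$, so (11) holds.

Since $A$ is closed, $A(\mathsf Ru)^n-b=(\mathsf Rw)^n$. Each solve multiplies $\bar g_k^n-(\mathsf Rw)^n$ by $X=\tau A(I+\tau A)^{-1}$, where $0\preceq X\preceq I$. With $\epsilon^n=\bar c^n-w(t_n)$, we obtain
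$$\bar g_p^n-w(t_n)=(I-X^p)\big((\mathsf Rw)^n-w(t_n)\big)+X^p\epsilon^n.$$
Moreover, $\epsilon^0=0$ and $\epsilon^{n+1}=(1-h/H)\epsilon^n-\int_{t_n}^{t_{n+1}}w'$. Therefore
$$h\sum_n\|X^p\epsilon^n\|\le H\int_0^T\|X^pw'\|\le H\tau^r\int_0^T\|A^rw'\|.$$
Now apply Lemma 4 and (13). ∎

**Proof of Theorem 5.** Each $f_i$ is convex. It is lower semicontinuous because $P_i$ is closed on its maximal domain and $W_i$ is convex and coercive in $z$. For smooth $y$, the function $F(y)=P_i^*\nabla_zW_i(\cdot,P_iy)$ is the only element of $\partial f_i(y)$. The corresponding Bregman function is
$$\phi_y(v)=\int_{\mathbb T^d}\int_0^1(1-s)\,\nabla_z^2W_i(\zeta,P_iy+sP_iv)[P_iv,P_iv]\,ds\,d\zeta.$$
The assumptions on $W_i$ give a constant $C_W$ such that, for smooth $y$ and $y'$,
$$\phi_y\le(1+C_W\|P_iy-P_iy'\|_\infty)\phi_{y'}.\tag{14}$$

Below, $O(h^a)$ denotes a bound in every $C^m(\mathbb T^d)$, uniformly in $n$ and the step sizes. If $y,y'=O(1)$ and $y-y'=O(h^a)$, then $F(y)-F(y')=O(h^a)$. Fix $n$. We have $\tilde u:=(\mathsf Ru)^n=u(t_n)+O(h^p)$. Also $\bar c^n=O(1)$, since it is a convex combination of values of $w$. Define
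$$y_k^{[0]}=\tilde u,\qquad g_0^{[l]}=\bar c^n,\qquad g_k^{[l]}=F(y_k^{[l]}),\qquad y_k^{[l+1]}=\tilde u-\tau\big(g_k^{[l]}-g_{k-1}^{[l]}\big).$$
Induction on $l$ gives
$$y_k^{[l]}-\tilde u=O(h^k),\qquad g_k^{[l]}-F(\tilde u)=O(h^k),\qquad y_k^{[l+1]}-y_k^{[l]}=O(h^{l+1}).$$
Take $\bar y_k^n=y_k^{[p]}$ and $\bar g_k^n=g_k^{[p]}$. Then $r_k^n=y_k^{[p]}-y_k^{[p+1]}=O(h^{p+1})$ and $\bar g_p^n-w(t_n)=O(h^p)$.

Finally, $\bar y_k^n-\bar y_l^m=O(h+|t_n-t_m|)$. By (14), condition (11) holds once $H$ is below a threshold $H_0$. Term $i$ is visited at most $T/h_i+1$ times, so Lemma 4 and (13) give the claim. ∎

## C Proof of Theorem 3

We use two fast terms to imitate an undamped oscillator, and a slow term to excite it.

**Choice of frequency.** On the integer grid, write
$$(\mathsf Rv)^n=\int k_R(n-t)v(t)\,dt,\qquad(\mathsf Eg)(t)=\sum_nk_E(t-n)g^n.$$
Both kernels are bounded, are supported in $[0,p]$, and have integral 1. Their convolution $k$ is continuous, and $k(0)=0$. Its Fourier transform $\hat k=\hat k_E\hat k_R$ is integrable, so $\int\operatorname{Re}\hat k=2\pi k(0)=0$. Since $\hat k$ is continuous and $\hat k(0)=1$, there is $\omega>0$ with $\omega\notin\pi\mathbb Z$ and $\operatorname{Re}\hat k(\omega)<0$.

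**Construction.** Take zero offsets, $h_3=1$, and $h_1=h_2=h$, where $1/h$ is a large integer. Put $\theta=\Lambda h/p$, and choose $\epsilon$ so that $\frac23\rho\sin^2\epsilon=\theta h\omega^2$. Let $f_1$ and $f_2$ be the indicator functions of the lines orthogonal to $a_\pm=(\cos\epsilon,\pm\sin\epsilon)$. Let $f_3(x)=\frac\alpha2x_2^2$ with $\alpha>0$. The origin is an equilibrium.

For a fast term, Step 2 returns the projection of $c+\tilde x/\theta$ onto the span of $a_\pm$. Hence the states with $x=(0,v)$, $c_1=\lambda a_+$, $c_2=-\lambda a_-$ and $c_3$ along the second axis form an invariant subspace. With $\ell=\frac23\lambda\sin\epsilon$, the algorithm on this subspace reads
$$v'=-\mathsf E_1\Big(\ell+\frac{h\omega^2}\rho\mathsf R_1v\Big)-\frac13\mathsf E_3g_3,\qquad\ell^{n+1}=\ell^n+h\omega^2(\mathsf R_1v)^n.\tag{15}$$
As in the proof of Theorem 4, the slow term returns
$$g_3=\alpha\mathsf R_3v+\Big(\frac{\Lambda\alpha}{1+\Lambda\alpha}\Big)^p(c_3-\alpha\mathsf R_3v)=\alpha\mathsf R_3v+O(\alpha^2).$$

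**The limit $h\to0$.** The state at an integer time consists of $v$, $\ell$, $c_3$, and the stored cell means and extrapolation values of both grids in (15). Its dimension does not depend on $h$. Let $\Phi_{h,\alpha}$ be the linear map that advances it by one time unit.

By Gronwall's inequality, solutions of (15) on $[0,1]$ with bounded initial states are bounded uniformly in $h$, and $v$ is uniformly Lipschitz. The stored fast values enter only during the first $2p$ fast steps, so they contribute $O(h)$. A second use of Gronwall's inequality shows that these solutions converge, at rate $O(h)$, to those of
$$v'=-\ell-\tfrac13\mathsf E_3g_3,\qquad\ell'=\omega^2v.\tag{16}$$
Thus $\Phi_{h,\alpha}$ converges to a map $\Phi_{0,\alpha}$ that follows (16) and ignores the incoming fast values.

**Instability of the limit.** The eigenvalues of $\Phi_{0,0}$ are $e^{\pm\mathrm i\omega}$, $1-\rho$ and $0$, and the first two are simple. For small $\alpha$, the map $\Phi_{0,\alpha}$ therefore has a simple eigenvalue $\sigma(\alpha)$ near $e^{\mathrm i\omega}$. The corresponding complex solution satisfies $v=e^{\mathrm i\omega t}+O(\alpha)$ and $\ell=-\mathrm i\omega e^{\mathrm i\omega t}+O(\alpha)$ on bounded intervals.

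Put $Z=e^{-\mathrm i\omega t}(v+\mathrm i\ell/\omega)$. Then $Z(0)=2+O(\alpha)$ and $Z(1)=\sigma e^{-\mathrm i\omega}Z(0)$. By (16),
$$Z(1)-Z(0)=-\frac13\int_0^1e^{-\mathrm i\omega t}\,\mathsf E_3g_3\,dt=-\frac\alpha3\hat k(\omega)+O(\alpha^2).$$
Hence
$$|\sigma(\alpha)|=1-\frac\alpha6\operatorname{Re}\hat k(\omega)+O(\alpha^2)>1$$
for small $\alpha>0$. Fix such an $\alpha$. For small $h$, the map $\Phi_{h,\alpha}$ also has an eigenvalue outside the unit disc, with an eigenvector whose $v$-component is nonzero. The real or the imaginary part of this eigenvector starts an unbounded run. ∎
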